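# On the Dependence of Balinski and Tucker's Tableau on the Strictly Complementary Pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed in 1993 that a strictly complementary pair of solutions of a linear program can be turned into a Balinski-Tucker tableau in strongly polynomial time. The tableau obtained depends on the pair. We prove, in two models of computation, that this dependence cannot be removed cheaply, whichever tableau is declared canonical.

In the first model, the columns of an $m\times n$ program are accessible only through minimum ratio tests at dual feasible points. If the right-hand side is zero and the dual is strictly feasible, then $2m$ tests suffice to find the basis of a Balinski-Tucker tableau. For $m\ge2$ and $n\ge4m$, we show that every algorithm making at most $Q$ tests returns, on some such program, at least $\frac14\big(n/(22(Q+m))\big)^{\lfloor m/2\rfloor}$ different dual solutions as the pair varies. For $Q=2m$ this matches the upper bound theorem up to the constant in the base. If $n\ge176m$, an answer independent of the pair costs $\Theta(n)$ tests.

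In the second model all data are accessible, and the algorithm performs $T\ge\log_2n$ rounds of $2^T$ parallel arithmetic operations. If $k=\lfloor n/(21T^2)\rfloor\ge2$, then it returns more than $2^{k-2}$ different Balinski-Tucker bases on some program with $n$ columns and a unique optimal vertex. Both lower bounds are unconditional and cover randomized algorithms.

**Key words:** Linear programming, Balinski-Tucker tableau, strict complementarity, canonical form, ratio test, lower bounds.

## 1 Introduction

We study the linear programs

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : y^TA\le c^T\},$$

where $A$ is an $m\times n$ matrix of rank $m$. Optimal solutions $\bar x$ and $\bar y$ form a *strictly complementary pair* if $\bar x_j+(c_j-\bar y^TA_j)>0$ for all $j$. Balinski and Tucker [1] described an optimal tableau in staircase form from which such a pair can be read off. Zhang [14] proved the converse.

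**Theorem 1** *From a strictly complementary pair, a Balinski-Tucker tableau can be constructed in strongly polynomial time.*

**Proof.** See Theorem 6 of [14]. □

The tableau is not unique ([14], Remark 2), and different pairs may lead to different tableaus. A natural improvement of Theorem 1 would be an algorithm which returns the same tableau for every pair, or at least one from a short list. This would make the tableau a normal form of the program, and it would make the passage from an interior solution to a basis reproducible.

One can always achieve this by discarding the pair and solving the program again. With the strongly polynomial algorithm for linear programming recently announced by OpenAI (see [4]), this even takes strongly polynomial time. The question is therefore whether the pair can save work without determining the answer.

The closest earlier negative result is due to Megiddo [10]. He showed that an optimal primal-dual pair yields an optimal basis in strongly polynomial time, while a solution on one side only is in general of no help. Particular canonical tableaus are known, such as the fully optimal basis of Gioan and Las Vergnas [5], but they are defined by a further optimization problem. The hardness of one such choice says nothing about other choices. In complexity theory, procedures which select a unique solution have been studied by Hemaspaandra, Naik, Ogihara and Selman [6] and by Dell, Kabanets, van Melkebeek and Watanabe [3]. Their results concern NP and rest on complexity assumptions.

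We give unconditional lower bounds which apply to every choice of canonical tableau. They are stated in terms of the *spread* of an algorithm, which for a deterministic algorithm is the number of different answers it gives on one program as the pair varies.

The first bound concerns the minimum ratio test, the operation by which the algorithms of [10] and [14] move through the dual optimal face. Suppose that columns can be accessed only through such tests. For $b=0$ and a strictly feasible dual, $2m$ tests produce a Balinski-Tucker basis, and $n+2m+1$ tests produce one which is independent of the pair. We show that, for $m\ge2$ and $n\ge4m$, an algorithm limited to $Q$ tests has worst-case spread at least $\frac14(n/(22(Q+m)))^{\lfloor m/2\rfloor}$. Thus, for fixed $m$ and $Q$, it must return $\Omega(n^{\lfloor m/2\rfloor})$ different vertices, which is the largest order that a polyhedron allows.

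The second bound places no restriction on access to the data. It concerns parallel algebraic algorithms with polynomially many processors. With polylogarithmically many rounds their worst-case spread is $2^{n/\mathrm{polylog}(n)}$, although there are fewer than $2^n$ bases. Spread one requires $\Omega(\sqrt n)$ rounds. In the programs used for this bound every basis is optimal, so the difficulty lies entirely in Balinski and Tucker's format.

Section 2 contains the definitions and Section 3 the two algorithms. The lower bounds are proved in Sections 4 and 5, and Section 6 concludes.

We write $A_j$ for a column of $A$, $A_B$ for the submatrix of a basis $B$, and $\mathbf 1$ for the all-one vector. The optimal set of (D) is $\mathcal F_D$. The *slack* of column $j$ at $y$ is $c_j-y^TA_j$, and the column is *tight* if its slack is zero.

## 2 Balinski and Tucker's Tableau and the Spread of an Algorithm

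We call the program a *feasibility program* if $b=0$ and some $y$ has all slacks positive. All programs below are of this kind, so our lower bounds hold also for algorithms designed for general programs.

In a feasibility program, $x=0$ is the only optimal solution of (P), and $\mathcal F_D$ is the whole feasible set of (D). The strictly complementary pairs are the pairs $(0,\bar y)$ with $\bar y$ strictly feasible. We call $\bar y$ the *starting point*.

The primal half of Balinski and Tucker's staircase is then empty, and their format reduces to the following. A basis $B$ is a *Balinski-Tucker basis* if the rows of $A_B^{-1}A$ can be ordered so that every column of

$$\begin{pmatrix}c^T-c_B^TA_B^{-1}A\\ A_B^{-1}A\end{pmatrix}\tag{1}$$

is nonzero and has a positive first nonzero entry. We call such an order *admissible*.

**Lemma 1** *Let $i_1,\dots,i_m$ be an admissible order of $B$. Let $y(\epsilon)$ be the point at which column $i_t$ has slack $\epsilon^t$, for $t=1,\dots,m$. Then $y(\epsilon)$ is strictly feasible for all small $\epsilon>0$.*

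**Proof.** The slack of column $j$ at $y(\epsilon)$ is the product of $(1,\epsilon,\dots,\epsilon^m)$ with column $j$ of (1). □

Consider an algorithm, possibly randomized, which receives a starting point and is asked for an answer of a given kind, such as a point of $\mathcal F_D$ or a Balinski-Tucker basis. Its *spread* on a program is the least size of a set $S$ of correct answers such that, for every starting point, the output lies in $S$ with probability at least $1/2$. If no finite set has this property, the spread is infinite. For a correct deterministic algorithm the spread is the number of different outputs.

**Lemma 2** *In a feasibility program, $\mathcal F_D$ has at most $2\binom{n+1}{\lfloor m/2\rfloor}$ vertices.*

**Proof.** Since $A$ has rank $m$, one more inequality makes $\mathcal F_D$ bounded without removing a vertex. Now apply McMullen's upper bound theorem [9]. □

We next describe the *ratio test model*. The algorithm knows $m$, $n$, the starting point, and a bound $L$ on the encoding length of the rational program. It learns about $A$ and $c$ only by submitting a point $y$ and a direction $z$. There are three possible replies.

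- If $y\notin\mathcal F_D$, the reply is "infeasible".
- If $y\in\mathcal F_D$ and $z^TA\le0^T$, the reply is "unbounded".
- Otherwise the reply is $(j,A_j,c_j)$ for an index $j$ attaining
$$\theta=\min\left\{\frac{c_j-y^TA_j}{z^TA_j} : z^TA_j>0\right\}.$$

Ties are broken by any fixed rule. In the last case we call $y+\theta z$ the *end point* of the test. Only tests are counted, and all other computation is free. A basis is delivered together with its columns and costs, so it determines its dual basic solution.

## 3 Two Algorithms Based on Ratio Tests

The first algorithm is the dual phase of Megiddo's algorithm [10], with directions in general position.

**The Flag Algorithm (FA)**

- Input: a strictly feasible point $y$.
- Output: a Balinski-Tucker basis.

**Step 0** Let $t:=1$.

**Step 1** Let $W:=\{z : z^TA_{j_s}=0 \text{ for } s<t\}$. In a fixed enumeration of the rational vectors, take the first nonzero $z\in W$ which lies in no subspace $\mathrm{span}(G-y)$. Here $G$ ranges over the nonempty faces of dimension at most $m-t-1$ of the dual feasible sets of all programs of length at most $L$.

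**Step 2** Test $(y,z)$. If the reply is "unbounded", test $(y,-z)$. Let $j_t$ be the reported column, and replace $y$ by the end point.

**Step 3** If $t=m$, return $\{j_1,\dots,j_m\}$. Otherwise let $t:=t+1$ and go to Step 1.

The second algorithm first replaces the starting point by a canonical one. It uses the starting point to discover new columns, as in Clarkson's method for removing redundant constraints [2].

**The Canonical Algorithm (CA)**

- Input: a strictly feasible point $\bar y$.
- Output: a Balinski-Tucker basis independent of $\bar y$.

**Step 1** In a fixed enumeration of the rational points, let $y$ be the first point at which all columns reported so far have positive slack.

**Step 2** Test $(\bar y,y-\bar y)$. If a column is reported and $\theta\le1$, go to Step 1.

**Step 3** Apply (FA) to $y$.

**Theorem 2** *On feasibility programs, (FA) finds a Balinski-Tucker basis with at most $2m$ ratio tests. Algorithm (CA) finds one with at most $n+2m+1$ tests, and its spread is one.*

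**Proof.** Let $F_0=\mathcal F_D$. We claim that after iteration $t$ of (FA), the point $y$ lies in the relative interior of a facet $F_t$ of $F_{t-1}$. Moreover, the affine hull of $F_t$ is the set on which $j_1,\dots,j_t$ are tight.

In iteration $t$, the space $W$ has dimension $m-t+1$. Finitely many subspaces are excluded, each of dimension at most $m-t$, so $z$ exists. Since $A$ has rank $m$, one of $z$ and $-z$ is blocked. The end point lies in the relative boundary of $F_{t-1}$. By the choice of $z$, it lies in no face of dimension less than $m-t$. Hence it is in the relative interior of a facet $F_t$. The reported column is tight on $F_t$ and not on $F_{t-1}$. This proves the claim.

Order the rows as $j_m,\dots,j_1$. A column which is not tight at the vertex $F_m$ has a positive first entry in (1). For any other column $j$, let $t\ge1$ be the least index such that $j$ is tight on $F_t$. Its slack is then a linear combination of the slacks of $j_1,\dots,j_t$. The coefficient of $j_t$ is positive, because $j$ and $j_t$ both have positive slack in the relative interior of $F_{t-1}$. This coefficient is the first nonzero entry of column $j$ in (1), so the order is admissible.

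In (CA), all columns known before a test have positive slack on the whole segment $[\bar y,y]$. Each return to Step 1 therefore reveals a new column, and Step 2 is executed at most $n+1$ times. At Step 3 the point $y$ is strictly feasible, and no earlier point of the enumeration is. Thus $y$, and with it the output of (FA), does not depend on $\bar y$. □

## 4 The Lower Bound for Ratio Tests

The following is our main result. It applies even if the algorithm is asked only for a point of $\mathcal F_D$. In particular it applies to the dual basic solution of a Balinski-Tucker tableau.

**Theorem 3** *Let $m\ge2$ and $n\ge4m$. Consider a randomized algorithm in the ratio test model which makes at most $Q$ tests and is asked for a point of $\mathcal F_D$. On some $m\times n$ feasibility program, whose entries have $O(n^2\log n)$ bits, its spread is at least*

$$\frac14\left(\frac{n}{22(Q+m)}\right)^{\lfloor m/2\rfloor}.$$

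Nested intervals are a classical way of hiding a point from an oracle algorithm [12]. Here we have to prevent runs from different starting points from meeting. We therefore use two sequences of nested intervals, running in opposite directions. They define a long thin polygon along which progress is slow both ways.

Fix integers $h,q\ge1$, and let $\rho=2q+1$ and $\ell_j=\rho^{-j}$. For a word $a\in\{1,\dots,q\}^h$, let $I_0(a)=[0,1]$. To obtain $I_j(a)$, divide $I_{j-1}(a)$ into $\rho$ equal closed intervals and take the one in position $2a_j$. Then $I_j(a)$ has length $\ell_j$, and the following hold.

(I1) Each end of $I_j(a)$ is at distance at least $\ell_j$ and less than $\ell_{j-1}$ from the corresponding end of $I_{j-1}(a)$.

(I2) If $a$ and $a'$ first differ in position $j$, then $I_j(a)$ and $I_j(a')$ are at distance at least $\ell_j$.

For two words $a$ and $w$, define

$$\Pi(a,w)=\{(\xi,\eta) : \xi\ge0,\ \ \eta\in\xi I_j(a)+I_{h-j}(w)\ \text{ for } j=0,\dots,h\}.$$

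The condition with index $j$ consists of a lower and an upper linear bound on $\eta$. We call these the inequalities of *level* $j$.

Let $\gamma_j=\ell_{h-j}/\ell_j$, which increases with $j$. Let $p_j=(\gamma_j,\ \gamma_j\mu_j+\nu_j)$, where $\mu_j$ and $\nu_j$ are the midpoints of $I_j(a)$ and $I_{h-j}(w)$. Both $p_j$ and the inequalities of level $j$ depend only on $a_1,\dots,a_j$ and $w_1,\dots,w_{h-j}$.

**Lemma 3** *The polygons have the following properties.*

*1). The point $p_j$ satisfies all inequalities of $\Pi(a,w)$ strictly.*

*2). Suppose that an inequality of level $i$ is tight at $(\xi,\eta)\in\Pi(a,w)$. Then $\xi>\gamma_{i-1}$ if $i>0$, and $\xi<\gamma_{i+1}$ if $i<h$.*

*3). If $a$ and $a'$ first differ in position $j$, then $\Pi(a,w)\cap\Pi(a',w)$ has no point with $\xi>\gamma_j$.*

*4). If $w$ and $w'$ first differ in position $h-j$, then $\Pi(a,w)\cap\Pi(a,w')$ has no point with $\xi<\gamma_j$.*

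**Proof.** 1). For a level $i\ge j$, take $\alpha$ in the interior of $I_i(a)\subseteq I_j(a)$. The second coordinate of $p_j$ equals $\gamma_j\alpha+\beta$, where

$$|\beta-\nu_j|=\gamma_j|\mu_j-\alpha|<\ell_{h-j}/2.$$

Hence $\beta$ is in the interior of $I_{h-j}(w)\subseteq I_{h-i}(w)$, and level $i$ holds strictly. For $i<j$, take instead $\beta$ in the interior of $I_{h-i}(w)\subseteq I_{h-j}(w)$ and solve for $\alpha$. Then $|\alpha-\mu_j|<\ell_j/2$, so $\alpha$ is in the interior of $I_j(a)\subseteq I_i(a)$.

2). In passing from level $i-1$ to level $i$, the lower bound on $\eta$ increases by $\xi\Delta-\Delta'$. By (I1),

$$\ell_i\le\Delta<\ell_{i-1},\qquad \ell_{h-i+1}\le\Delta'<\ell_{h-i}.$$

If the lower bound of level $i$ is tight, then $\xi\ge\Delta'/\Delta>\gamma_{i-1}$. If that of level $i-1$ is tight, then $\xi\le\Delta'/\Delta<\gamma_i$. The upper bounds are treated in the same way.

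3). By (I2), the intervals $\xi I_j(a)$ and $\xi I_j(a')$ are at distance at least $\xi\ell_j$. For $\xi>\gamma_j$ this exceeds the length $\ell_{h-j}$ of $I_{h-j}(w)$. The two conditions of level $j$ are then incompatible.

4). The intervals $I_{h-j}(w)$ and $I_{h-j}(w')$ are at distance at least $\ell_{h-j}$. For $0\le\xi<\gamma_j$ this exceeds the length of $\xi I_j(a)$, and again level $j$ cannot hold for both. □

We now define the programs. Let

$$k=\lfloor m/2\rfloor,\qquad h+1=\left\lfloor\frac{n-k-1}{2k}\right\rfloor,\qquad q=16k(n+2)^n.$$

From $n\ge8k$ we get $h\ge2$ and

$$k(h+1)\ge\frac{n-3k-1}{2}\ge\frac n4.\tag{2}$$

Choose $2k$ words independently and uniformly. Let $b=0$, and let the constraints of (D) be

$$(\xi_r,\eta_r)\in\Pi(a^r,w^r),\qquad r=1,\dots,k.$$

If $m$ is odd, add a variable $y_m$ and the constraint $y_m\ge0$. This uses at most $k(2h+3)+1\le n$ columns. Fill up with copies of $\xi_1\ge-1$. The columns are numbered in a fixed way, so that the index of a column determines its polygon and its level. The matrix has rank $m$, and its entries have $O(h\log q)=O(n^2\log n)$ bits. We use one bound $L$ for the whole family.

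For $\sigma\in\{0,\dots,h\}^k$, let $\bar y(\sigma)$ have the component $p_{\sigma_r}$ in polygon $r$, and $y_m=1$ if $m$ is odd. By Lemma 3 it is a starting point.

Consider a run from $\bar y(\sigma)$. At any moment, the *window* $[j_r^-,j_r^+]$ of polygon $r$ is the smallest interval containing $\sigma_r$ and all levels reported so far in that polygon. A feasible point is *far* if, for some $r$,

$$j_r^+<h\ \text{ and }\ \xi_r>\gamma_{j_r^++1},\qquad\text{or}\qquad j_r^->0\ \text{ and }\ \xi_r<\gamma_{j_r^--1}.\tag{3}$$

A run is *lucky* if its output or the end point of one of its tests is far, with respect to the windows just before that output or test.

**Lemma 4** *Let $Q\le n$, and fix $\sigma$ and the random choices of the algorithm. Over the choice of the words, the run is lucky with probability at most $1/4$.*

**Proof.** Call the column index, or the word "infeasible" or "unbounded", the *label* of a reply. There are at most $2(n+2)^n$ sequences of at most $Q$ labels. Fix one such sequence. It determines the windows. Fix also $r$ with $j_r^+<h$, and write $j=j_r^++1$.

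Let $E$ be the event that the run begins with these labels, and that its next action is a test with an end point, or a feasible output, satisfying $\xi_r>\gamma_j$. Condition on all digits except $a^r_j,\dots,a^r_h$, and consider two programs in $E$.

The starting point and all the columns named by the labels depend only on the fixed digits. The two runs have therefore received the same information, and their next actions are the same. If this action is an output, the output is feasible for both programs. If it is a test, the submitted point is feasible for both, and by convexity so is the end point of the shorter of the two steps.

In either case the two programs have a common feasible point with $\xi_r>\gamma_j$. By part 3) of Lemma 3 they have the same digit $a_j^r$. Hence $E$ has probability at most $1/q$.

The second alternative in (3) is treated in the same way, with $j=j_r^--1$, the digits $w^r_{h-j},\dots,w^r_h$, and part 4) of Lemma 3. Summing over label sequences, polygons and alternatives, we obtain the bound $4k(n+2)^n/q=1/4$. □

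**Proof of Theorem 3.** We may assume $Q\le n$, since otherwise the bound is less than one. For a feasible point $y$, let $\lambda_r(y)$ be the largest $j\in\{0,\dots,h\}$ with $\gamma_j\le\xi_r$, or $0$ if there is none.

Consider a run which is not lucky and has a feasible output $y$. By part 2) of Lemma 3, every level reported in polygon $r$ lies in $[j_r^--1,j_r^++1]$. So each test extends at most one window, and by at most one. At the end,

$$\sum_r(j_r^+-j_r^-)\le Q.$$

Since $y$ is not far, $\lambda_r(y)$ also lies in $[j_r^--1,j_r^++1]$. Consequently

$$\sum_r|\lambda_r(y)-\sigma_r|\le Q+k.\tag{4}$$

For a given $y$, the number of $\sigma$ satisfying (4) is at most

$$V=2^k\binom{Q+2k}{k}\le\left(\frac{2e(Q+m)}{k}\right)^k.$$

Suppose that the spread is at most $K$ on every program of the family, and fix a corresponding set $S$ for each program. Choose the program and $\sigma$ uniformly and independently. The output lies in $S$ with probability at least $1/2$. By Lemma 4, with probability at least $1/4$ it lies in $S$ and the run is not lucky.

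On the other hand, for each program this can happen for at most $KV$ of the $(h+1)^k$ values of $\sigma$. Using (2) and $8e<22$, we obtain

$$K\ge\frac{(h+1)^k}{4V}\ge\frac14\left(\frac{n}{22(Q+m)}\right)^k.$$

□

Theorems 2 and 3 together settle both ends of the range of $Q$.

**Theorem 4** *Consider algorithms which find a Balinski-Tucker basis of an $m\times n$ feasibility program in the ratio test model. Let $m\ge2$, $n\ge4m$ and $k=\lfloor m/2\rfloor$.*

*1). With $2m$ tests, the least possible worst-case spread of the dual basic solution lies between $\frac14\big(n/(66m)\big)^k$ and $2\big(e(n+1)/k\big)^k$.*

*2). The least number of tests with which spread one can be guaranteed lies between $n/88-m$ and $n+2m+1$.*

**Proof.** The upper bounds follow from Theorem 2 and Lemma 2. The lower bound in 1) is Theorem 3 with $Q=2m$. For spread one, Theorem 3 gives $n/(22(Q+m))\le4^{1/k}\le4$, which is the lower bound in 2). □

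**Remark 1** Inequality (4) says more than the count. On these programs, the output of a run which is not lucky reveals the position $\sigma$ of the starting point, up to a total error of $Q+k$.

## 5 The Lower Bound for Parallel Algorithms

We now allow access to all the data. A *parallel algorithm* with $T$ rounds and $p$ processors is a tree of depth at most $T$. At each node it performs at most $p$ operations $+,-,\times,/$ on inputs, real constants and results of earlier rounds. It then branches on the signs of the results. Each leaf names a set of columns, and a division by zero ends the run without output. The tree may depend arbitrarily on $m$ and $n$. A randomized algorithm is a probability distribution over such trees.

**Theorem 5** *Let $T\ge\log_2n$ be an integer with $k=\lfloor n/(21T^2)\rfloor\ge2$, and let $m=k(10T^2+3)$. Consider a randomized parallel algorithm with $T$ rounds and $2^T$ processors which is asked for a Balinski-Tucker basis. On some rational $m\times n$ feasibility program with $c=0$, its spread exceeds $2^{k-2}$.*

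Since $b=0$ and $c=0$, every basis of these programs is optimal, and all bases give the same primal and dual basic solutions.

The proof has two parts. We first show that an algorithm with small spread solves systems of strict inequalities for which it has been given no solution. We then show that it has too few rounds to do so.

Take $2k$ matrices $M_{i,e}$ of the same size, for $i=1,\dots,k$ and $e=0,1$. Assume that each $(M_{i,e}\ \ \mathbf 1)$ has full column rank. Let $Z$ be the program with $b=0$ whose dual constraints, in the vectors $u_{i,e}$ and the scalars $t_i$, are

$$M_{i,0}u_{i,0}-t_i\mathbf 1\ge0,\qquad M_{i,1}u_{i,1}+t_i\mathbf 1\ge0,\qquad i=1,\dots,k.\tag{5}$$

Constraints may be repeated to reach a prescribed number of columns. The matrix $A$ of $Z$ has full row rank.

Let $\sigma\in\{0,1\}^k$, and suppose that each system $M_{i,\sigma_i}u>0$ is solvable. For each solvable $M$, fix a vector $u(M)$ with $Mu(M)\ge2\cdot\mathbf 1$. Then

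$$u_{i,\sigma_i}=u(M_{i,\sigma_i}),\qquad u_{i,1-\sigma_i}=0,\qquad t_i=(-1)^{\sigma_i}$$

defines a starting point $\bar y(\sigma)$ of $Z$. This point does not depend on the matrices $M_{i,1-\sigma_i}$, and their systems need not be solvable.

Conversely, let $B$ be a Balinski-Tucker basis of $Z$. Take its lexicographically first admissible order, and the point $y(\epsilon)$ of Lemma 1. Put $\pi_i(B)=0$ if $t_i\ge0$ at this point for all small $\epsilon>0$, and $\pi_i(B)=1$ otherwise. The inequalities (5) are strict at $y(\epsilon)$, so

$$\text{the system } M_{i,\pi_i(B)}\,u>0 \text{ is solvable.}\tag{6}$$

Both the Balinski-Tucker property of $B$ and the vector $\pi(B)$ are determined by the signs of the entries of $A_B^{-1}A$ and $A_B^{-1}$.

The next lemma adapts an averaging argument which goes back to Ko [7] and is used in [3] and [6].

**Lemma 5** *Let $\mathcal M$ be a finite family of matrices as above, each with $Mu>0$ solvable. Suppose that an algorithm has spread at most $2^{k-2}$ on every program $Z$ formed from $\mathcal M$. Then we can fix $i$, $\sigma$, the random choices, and all matrices except $M_{i,1-\sigma_i}$, so that the following holds. For at least $|\mathcal M|/(4k)$ choices of the remaining matrix, the run from $\bar y(\sigma)$ returns a Balinski-Tucker basis $B$ with $\pi_i(B)=1-\sigma_i$.*

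**Proof.** Choose the $2k$ matrices and $\sigma$ uniformly and independently. Let $S$ be a set realizing the spread on $Z$. It does not depend on $\sigma$, so $\sigma\in\pi(S)$ with probability at most $2^{k-2}/2^k=1/4$. The output lies in $S$ with probability at least $1/2$. With probability at least $1/4$, it is therefore a Balinski-Tucker basis with $\pi(B)\ne\sigma$.

For some $i$, the event $\pi_i(B)\ne\sigma_i$ then has probability at least $1/(4k)$. Fix $\sigma$, the random choices and the other matrices so that the conditional probability is at least as large. □

For the family $\mathcal M$ we use the approximation of a parabola by iterated tent maps (see Yarotsky [13]). Let $h\ge2$ and $\phi(g)=g(1-g)$. For real $\alpha$, let $M(\alpha)u>0$ be the following system in $u=(s,g_1,\dots,g_h)$, where $g_0$ stands for $\alpha s$:

$$s>0,\qquad 2g_{j-1}-g_j>0,\qquad 2s-2g_{j-1}-g_j>0\qquad(j=1,\dots,h),$$

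$$\sum_{j=1}^h4^{-j}g_j-\big(\phi(\alpha)-4^{-h-1}\big)s>0.$$

The matrix has $2h+2$ rows and $h+1$ columns. Its entries are polynomials in $\alpha$ of degree at most two.

**Lemma 6** *The matrix $(M(\alpha)\ \ \mathbf 1)$ has full column rank for every $\alpha$. For each integer $0\le a<2^h$, the system is solvable at $\alpha=a/2^h$ and unsolvable at $\alpha=(a+\frac12)/2^h$.*

**Proof.** The equation $M(\alpha)u=0$ forces $s,g_1,\dots,g_h$ to vanish in turn. The equation $M(\alpha)u=\mathbf 1$ forces $s=1$, and then $g_{j-1}=1/2$ and $g_j=0$ for every $j$. This is impossible for $h\ge2$, which proves the first statement.

Let $\psi(g)=\min\{2g,2-2g\}$, and define $f_0=0$ and $f_r=(\psi+f_{r-1}\circ\psi)/4$. By induction each $f_r$ has Lipschitz constant at most one. Hence $g\mapsto g+f_{r-1}(g)$ is nondecreasing.

Normalize $s=1$. The middle constraints say that $g_j<\psi(g_{j-1})$. By the monotonicity just noted and induction on $h$, they imply $\sum_j4^{-j}g_j\le f_h(\alpha)$. This value is approached by taking $g_j=\psi(g_{j-1})-\delta$ and letting $\delta\downarrow0$. So the system is solvable exactly when $\phi(\alpha)-f_h(\alpha)<4^{-h-1}$.

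The identity $\phi=(\psi+\phi\circ\psi)/4$ gives

$$\phi(\alpha)-f_h(\alpha)=4^{-h}\phi(\psi^h(\alpha)),$$

where $\psi^h$ is the $h$-th iterate. Finally, $\psi^h(a/2^h)\in\{0,1\}$, where $\phi$ vanishes, and $\psi^h((a+\frac12)/2^h)=\frac12$, where $\phi=\frac14$. □

The last step counts sign patterns along a one-parameter family, following Mulmuley [11].

**Proof of Theorem 5.** The assumptions imply $T\ge4$. Let $h=5T^2$ and $\mathcal M=\{M(a/2^h) : 0\le a<2^h\}$. The program $Z$ has $k(2h+3)=m$ dual variables and $k(4h+4)\le n$ constraints. We repeat constraints to obtain exactly $n$.

Suppose that the spread never exceeds $2^{k-2}$, and make the choices given by Lemma 5. Put $M(\alpha)$ in the remaining position and let $\alpha$ range over the real line. The tree and the starting point are now fixed.

Call $\alpha$ *successful* if the output is a Balinski-Tucker basis with $\pi_i(B)=1-\sigma_i$. At least $2^h/(4k)$ of the points $a/2^h$ are successful. By (6) and Lemma 6, none of the points $(a+\frac12)/2^h$ is successful. Any partition of the line into intervals on which success is constant therefore has at least

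$$2^h/(4k)\ge2^{h-T-2}\tag{7}$$

members. Single points count as intervals.

We construct such a partition round by round. On an interval where the path through the tree has been constant so far, the results of round $t$ are quotients of polynomials in $\alpha$ of degree at most $2^{t+1}$. Those numerators and denominators which are not identically zero have at most $2^T\cdot2^{t+2}$ roots in all. These roots split the interval into at most $2^{2T+4}$ intervals, on each of which the next branch is constant. After $T$ rounds there are at most $2^{2T^2+4T}$ intervals, and the output $B$ is constant on each.

On such an interval, success is determined by the signs of $\det A_B$ and of the entries of $\mathrm{adj}(A_B)A$ and $\mathrm{adj}(A_B)$. These are at most $3n^2$ polynomials of degree at most $2n$. They split the interval into at most $16n^3\le2^{3T+4}$ parts.

Comparing with (7), we obtain $h\le2T^2+8T+6$. This contradicts $h=5T^2$ and $T\ge4$. □

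**Remark 2** Consider algorithms which handle all programs with $n$ columns using polynomially many processors. If the number of rounds is polylogarithmic, Theorem 5 gives worst-case spread $2^{n/\mathrm{polylog}(n)}$. Taking $T=\lfloor\sqrt{n/42}\rfloor$ for large $n$ shows that spread one requires $\Omega(\sqrt n)$ rounds. The theorem makes no claim about the number of rounds which suffices when the spread is unrestricted.

## 6 Conclusions

A strictly complementary pair leads quickly to some Balinski-Tucker tableau, but in the two models studied here it does not lead quickly to a canonical one. For feasibility programs in the ratio test model, some tableau costs $O(m)$ tests, while a canonical tableau costs $\Theta(n)$ tests once $n\ge176m$. With $2m$ tests, the worst-case number of different vertices returned is, up to the constant in the base, as large as the upper bound theorem permits. For parallel algebraic algorithms, exponentially many different tableaus are unavoidable in the range of Theorem 5, even when the optimal vertex is unique.

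Theorem 3 uses the fact that a test at an infeasible point reveals no column. Neither lower bound applies to the total running time of sequential algorithms which can read all the data; for fixed $m$ that time is linear in $n$ [8]. We have not determined whether the bound of Theorem 3 is attained for all intermediate values of $Q$.
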